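\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

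\title{What does it cost to learn the Bayes estimator of a linear inverse
problem with Gaussian noise and a strongly log-concave prior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a non-Gaussian prior, the estimator with the smallest mean squared error in a linear inverse problem is in general nonlinear. We study how many parameter--data pairs are needed to come within a factor $1+\varepsilon$ of its error. The noise is Gaussian, the prior is an unknown zero-mean strongly log-concave distribution, and the signal-to-noise ratio, measured against the curvature of the prior, is at most a fixed number $s$. Suppose first that only pairs are available, that the curvature is bounded below in all directions, and that all dimensions are at most $d$. Then, as $d\to\infty$, the number of pairs needed is polynomial in $d$, with exponent $\ln(1/\varepsilon)/\ln(1+1/s)+O(\ln\ln(1/\varepsilon))$. Suppose next that the noise covariance is known and that polynomially many unpaired data are available. Then we find the exponent exactly for every $\varepsilon<s$ outside a sequence of thresholds: the number of pairs needed is of order $M^k$, where $M$ is the dimension of the data and $k=\lfloor\ln(1+1/\varepsilon)/\ln(1+1/s)\rfloor$, uniformly in the dimension of the parameter. In both cases the forward operator is unknown, and the lower bounds hold for all learning methods.
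\end{abstract}

\noindent 2020 Mathematics Subject Classification.\quad 62G08, 62C20, 62F15, 65J22

\section{Introduction}

Let a random parameter $X\in\R^N$ be observed through the data
\[
Y=AX+Z\in\R^M,
\]
where $A\in\R^{M\times N}$ is the forward operator and the noise $Z$ is independent of $X$. An estimator $f\colon\R^M\to\R^N$ is judged by $\MSE(f)=\E|f(Y)-X|^2$. Holler \cite{Holler} asked how many independent copies of $(X,Y)$ are needed to learn an estimator whose error is at most $1+\varepsilon$ times that of the best \emph{linear} estimator. For Gaussian $X$ and $Z$, least squares meets this requirement in expectation with exactly $\lceil M/\varepsilon\rceil+M+1$ pairs, whatever $N$ and $A$ are.

For other priors the best linear estimator need not be the best estimator, and learned reconstruction methods are meant to improve on it. We keep the relative criterion of \cite{Holler}, but compare with the Bayes estimator and its error,
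\[
f_{\MMSE}(Y)=\E[X\mid Y],\qquad \MMSE=\MSE(f_{\MMSE}).
\]
The problem is now nonparametric. We consider the following two classes of models.

\begin{defn}\label{def:models}
Fix $s>0$. Let $Z\sim\mathcal N(0,C_{ZZ})$ with $C_{ZZ}$ invertible, and let $X$ have mean zero and density $e^{-V}$, where $V\colon\R^N\to(-\infty,\infty]$. The model belongs to
\begin{enumerate}[label=\roman*)]
\item $\cM(s)$ if $V(x)-\frac1{2s}|C_{ZZ}^{-1/2}Ax|^2$ is convex;
\item $\cM_0(s)$ if $V(x)-\frac12|x|^2$ is convex and $\|C_{ZZ}^{-1/2}A\|_2^2\le s$.
\end{enumerate}
\end{defn}

Clearly $\cM_0(s)\subset\cM(s)$. The priors in $\cM_0(s)$ correspond to a Tikhonov penalty plus an arbitrary convex penalty or constraint. The class $\cM(s)$ requires curvature only in the directions seen by $A$. Neither class involves smoothness of $V$, independence of coordinates, or a lower bound on the singular values of $A$. Throughout, we write
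\begin{equation}\label{eq:rho}
\rho=\frac{s}{1+s},\qquad \lambda=\ln\frac1\rho=\ln\Big(1+\frac1s\Big),\qquad \varepsilon_k=\frac{\rho^k}{1-\rho^k}\quad(k\ge1).
\end{equation}

A \emph{learner} is a possibly randomized rule that turns samples into an estimator $\hat f$. It may use $s$, $\varepsilon$, $\delta$ and the dimensions. We call it \emph{reliable} on a class if, for every model in the class,
\[
\MSE(\hat f)\le(1+\varepsilon)\MMSE\quad\text{with probability at least }1-\delta .
\]
Here and below $\delta\in(0,1/2]$.

\begin{question}[Pairs alone]\label{q:1}
What is the least number $n_1(d,\varepsilon,\delta)$ of independent pairs for which some learner is reliable on the models in $\cM_0(s)$ with $M,N\le d$, when $V$, $A$ and $C_{ZZ}$ are unknown?
\end{question}

In many applications measurements are plentiful and only ground truths are scarce. This motivates a second question.

\begin{question}[Pairs and unpaired data]\label{q:2}
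What is the least number $n_2(M,\varepsilon,\delta)$ of independent pairs for which some learner is reliable on the models in $\cM(s)$ with data dimension $M$ and arbitrary $N$, when $V$ and $A$ are unknown, but the learner knows $C_{ZZ}$ and may draw additional independent copies of $Y$?
\end{question}

\subsection{Pairs alone}

We prove that there is $C=C(s)$ such that
\begin{align}
n_1(d,\,Ck^5\rho^k,\,\delta)&\le (Cd)^{k+1}\ln(2/\delta)&&\text{for }k\ge1,\ d\ge1,\label{eq:up1}\\
n_1\big(d,\,\rho^k/(Ck^9),\,\delta\big)&>\tfrac12\lfloor d/(k+1)\rfloor^k&&\text{for }k\ge2,\ d\ge Ck^2;\label{eq:low1}
\end{align}
see Theorems~\ref{thm:up1} and~\ref{thm:low1}. For fixed $s$ and small fixed $\varepsilon$, the number of pairs is therefore polynomial in $d$, with exponent
\[
\frac{\ln(1/\varepsilon)}{\ln(1+1/s)}+O\big(\ln\ln(1/\varepsilon)\big).
\]
When $1\ll\ln(1/\varepsilon)\le d^{o(1)}$, the same bounds say that the optimal learning curve is the power law $\varepsilon=n^{-(1+o(1))\lambda/\ln d}$.

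The main step is Proposition~\ref{prop:stab}. As the noise level increases, the posterior mean solves a nonlinear parabolic equation. We show that finitely many modes of the solution determine it up to an error that decays at the same exponential rate as for a Gaussian prior, with constants that do not depend on the dimension.

\subsection{Pairs and unpaired data}

For Question~\ref{q:2} we find the exact exponent. If $k\ge1$ and $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$, then
\begin{equation}\label{eq:ans2}
\Big(1-\frac{\varepsilon}{\varepsilon_k}-o(1)\Big)\Big(\frac Mk\Big)^k\le n_2(M,\varepsilon,\delta)\le C(s,\varepsilon,\delta)\binom{M+k}{k}\qquad(M\to\infty);
\end{equation}
see Theorems~\ref{thm:up2} and~\ref{thm:low2}. For example, if $s=1$, the thresholds are $1,\frac13,\frac17,\frac1{15},\dots$, and coming within ten percent of the Bayes error takes order $M^3$ pairs. As in the linear theory, $N$ plays no role. The learner uses polynomially many unpaired data. It solves one generalized eigenvalue problem of polynomial size and one linear least squares problem.

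\subsection{Related work}

Besides \cite{Holler}, sample bounds for linear and affine reconstruction maps are given in \cite{Alberti,Buskulic}. In denoising, learning $f_{\MMSE}$ amounts to estimating a score function. The nonparametric bounds of \cite{SG,WWY} for this task require a number of samples that is exponential in the dimension.

The closest results concern polynomial regression. Bizeul and Klartag \cite{BK} show that Lipschitz functions can be learned to fixed accuracy from polynomially many samples if the log-concave design admits polynomial approximation at the Gaussian rate. This rate is established for strongly log-concave measures in \cite{Jackson}. Polynomial sample bounds at fixed accuracy per coordinate are obtained in \cite{Score} for unsmoothed scores under curvature assumptions. In these works the exponent of the dimension grows like a power of $1/\varepsilon$. For Bayes estimators we obtain a logarithmic exponent, together with its leading constant in Question~\ref{q:1} and its exact value in Question~\ref{q:2}.

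We borrow several ideas. The log-convexity behind Lemma~\ref{lem:decay} is due to Klartag and Putterman \cite{KP}, and Lemma~\ref{lem:forms}\,iii) is a weak form of the approximation property in \cite{Jackson}. The map in Lemma~\ref{lem:transport} is that of Kim and Milman \cite{KM}, and the use of contractions to transfer spectral information from the Gaussian measure follows \cite{Milman}. We include proofs of the versions we need. Proposition~\ref{prop:stab} is in the spirit of the determining modes of Foias and Prodi \cite{FP}. Singular functions of a conditional expectation operator are used as features in \cite{BF,JEM}, and thresholds at powers of the dimension are familiar from kernel regression \cite{GMMM}.

\subsection{Outline}

Section~\ref{sec:prelim} embeds the data in an Ornstein--Uhlenbeck process. Sections~\ref{sec:pairs} and~\ref{sec:unpaired} contain the two upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:answers} combines them and lists what remains open.

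\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|_2$ for the spectral norm, and $Df$ for the Jacobian of $f$. Unless stated otherwise, $C,c>0$ depend only on $s$ and may change from line to line. Every estimator satisfies
\begin{equation}\label{eq:pyth}
\MSE(f)=\MMSE+\E|f(Y)-f_{\MMSE}(Y)|^2 .
\end{equation}

\subsection{Log-concave distributions}

Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). A probability measure with a log-concave density relative to $\mathcal N(x_0,\Sigma)$ has covariance at most $\Sigma$ (the Brascamp--Lieb inequality) and sub-Gaussian tails about its mean; see \cite{BL,BGL}. For each $m$ there is a constant $\kappa_m$ such that $\E p^4\le\kappa_m(\E p^2)^2$ for every polynomial $p$ of degree at most $m$ in a log-concave random vector of any dimension \cite{CW}. By the Cauchy--Schwarz inequality, two such polynomials with values in Euclidean spaces satisfy
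\begin{equation}\label{eq:CW}
\E\big[|p|^2|\tilde p|^2\big]\le\kappa_m\,\E|p|^2\,\E|\tilde p|^2 .
\end{equation}
For every model in $\cM(s)$, the vector $(X,Y)$ is log-concave.

\subsection{The Ornstein--Uhlenbeck representation}\label{sec:OU}

Let $\cP_N$ be the set of zero-mean laws on $\R^N$ with density proportional to $e^{-|x|^2/2-R(x)}$, where $R$ is convex. Let $X\sim\mu\in\cP_N$, let $P\colon\R^N\to\R^r$ select the first $r\ge1$ coordinates, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with all $\lambda_i\ge\lambda$. Let $(W_t)_{t\ge0}$ be the diffusion with generator
\[
\cO=\tfrac12\big(\Delta-\langle\Lambda w,\nabla\rangle\big),
\]
started at $\Lambda^{-1/2}PX$ and driven by noise independent of $X$. The generator is symmetric with respect to $\gamma=\mathcal N(0,\Lambda^{-1})$, and
\begin{equation}\label{eq:W}
\Lambda^{1/2}W_t=e^{-t\Lambda/2}PX+(I-e^{-t\Lambda})^{1/2}G_t
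\end{equation}
with $G_t$ standard Gaussian and independent of $X$.

Every model in $\cM_0(s)$ with $A\neq0$ has this form at time $t=1$. Indeed, let $h_1,\dots,h_r\le s$ be the nonzero squared singular values of $C_{ZZ}^{-1/2}A$. In the singular bases, $C_{ZZ}^{-1/2}Y$ has $r$ coordinates of the form $\sqrt{h_i}X_i+G_i$, and the remaining ones are independent noise. With $\lambda_i=\ln(1+1/h_i)$, a rescaling of the first $r$ coordinates gives $W_1$. This linear map from $Y$ to $W_1$ depends only on $A$ and $C_{ZZ}$.

Let $p_t=q_t\gamma$ be the law of $W_t$ for $t>0$. We denote the inner product and norm of $L^2(p_t)$ by $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$. Put
\[
Q_tg(w)=\E[g(X)\mid W_t=w],\qquad F_t(w)=\E[X\mid W_t=w],\qquad\sigma_t=\nabla\ln q_t,
\]
\[
\cG_t=\cO+\langle\sigma_t,\nabla\rangle,\qquad \cL_t=2\cO+\langle\sigma_t,\nabla\rangle .
\]
Integration by parts gives $\langle f,\cL_t\tilde f\rangle_t=-\langle\nabla f,\nabla\tilde f\rangle_t$. The following quantities do not depend on $\mu$:
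\[
L_t=P^\top e^{-t\Lambda/2}\Lambda^{1/2},\quad \Sigma_t=I-P^\top e^{-t\Lambda}P,\quad B_t=\Sigma_t^{-1/2}L_t,\quad \beta_t^2=\frac{\lambda}{e^{\lambda t}-1}.
\]
The squared singular values of $B_t$ are $\lambda_i/(e^{\lambda_it}-1)$. Hence $\|B_t\|_2\le\beta_t\le t^{-1/2}$. Moreover, $(1-e^{-\lambda t})I\preceq\Sigma_t\preceq I$.

\begin{lem}[Basic identities]\label{lem:basic}
Let $g\colon\R^N\to\R$ be measurable with polynomial growth. For $t>0$ the following hold.
\begin{enumerate}[label=\roman*)]
\item We have $\sigma_t(w)=B_t^\top\Sigma_t^{-1/2}(F_t(w)-L_tw)$, and
\[
\|\Sigma_t^{-1/2}DF_t\|_2\le\beta_t,\qquad-\beta_t^2I\preceq D\sigma_t\preceq0,\qquad\|\nabla Q_tg\|_t^2\le\beta_t^2\,\E g(X)^2 .
\]
\item We have $(\partial_t-\cG_t)Q_tg=0$.
\item If $f_t(w)$ is smooth, and it and its derivatives have polynomial growth locally uniformly in $t$, then
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|f_t\|_t^2=-\|\nabla f_t\|_t^2+2\langle f_t,(\partial_t-\cG_t)f_t\rangle_t .
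\end{equation}
The function $Q_tg$ has this regularity.
\end{enumerate}
\end{lem}

\begin{proof}
The posterior given $W_t=w$ is proportional to $e^{-R}\,\mathcal N(L_tw,\Sigma_t)$, and $q_t(w)$ is a constant multiple of the mass of this measure. The posterior covariance $\Gamma$ is therefore at most $\Sigma_t$. Differentiation in $w$ gives the formula for $\sigma_t$ and
\[
\nabla Q_tg=B_t^\top\Sigma_t^{-1/2}\Cov(X,g(X)\mid W_t=w).
\]
With $\tilde\Gamma=\Sigma_t^{-1/2}\Gamma\Sigma_t^{-1/2}\preceq I$, it follows that $\Sigma_t^{-1/2}DF_t=\tilde\Gamma B_t$ and $D\sigma_t=B_t^\top(\tilde\Gamma-I)B_t$. It also follows that $|\nabla Q_tg|^2$ is at most $\beta_t^2$ times the posterior variance of $g$. This proves i).

The density of $W_t$ given $X=x$ relative to $\gamma$ is the Mehler kernel, which solves $\partial_t=\cO$ in the variable $w$. Hence so do $q_t$ and $q_tQ_tg$, and the product rule gives ii).

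The derivatives of $Q_tg$ are polynomials in $w$ and in posterior expectations of functions of polynomial growth. They have polynomial growth, because the posterior is uniformly sub-Gaussian about the Lipschitz function $F_t$. For $h_t=f_t^2$, Dynkin's formula and $\int\cL_th_t\,dp_t=0$ give
\[
\frac d{dt}\int h_t\,dp_t=\int(\partial_t+\cO)h_t\,dp_t=\int(\partial_t-\cG_t)h_t\,dp_t .
\]
The chain rule now yields \eqref{eq:energy}.
\end{proof}

\begin{lem}[Decay beyond degree $k$]\label{lem:decay}
Let $k\ge0$, and let $g\in L^2(\mu)$ be orthogonal to all polynomials of degree at most $k$ in $Px$. Then
\[
\|Q_tg\|_t^2\le e^{-(k+1)\lambda t}\,\E g(X)^2 .
\]
\end{lem}

\begin{proof}
By density we may assume that $g$ has polynomial growth. Put $f=Q_tg$ and $a(t)=\|f\|_t^2$. By \eqref{eq:energy}, $a'=-\|\nabla f\|_t^2=\langle f,\cL_tf\rangle_t$. Since $(\partial_t-\cG_t)\nabla f=(D\sigma_t-\Lambda/2)\nabla f$, a second application of \eqref{eq:energy} gives
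\begin{align*}
a''&=\|\nabla^2f\|_t^2+\langle\nabla f,(\Lambda-2D\sigma_t)\nabla f\rangle_t\\
&\ge\|\nabla^2f\|_t^2+\langle\nabla f,(\Lambda-D\sigma_t)\nabla f\rangle_t=\|\cL_tf\|_t^2 .
\end{align*}
The inequality uses $D\sigma_t\preceq0$, and the last identity is Bochner's formula. Thus $aa''\ge(a')^2$. So either $a$ vanishes identically, or $\ln a$ is finite and convex.

Next we show that $a(t)=O(e^{-(k+1)\lambda t})$ as $t\to\infty$, with a constant that may depend on everything except $t$. The function $h_t=q_tQ_tg$ equals $e^{(t-1)\cO}h_1$. We have $h_1\in L^2(\gamma)$, because $\ln q_1$ is concave and hence bounded above by an affine function. If $p$ is a polynomial of degree at most $k$, then $\int h_1p\,d\gamma=\E[g(X)p(W_1)]=0$ by \eqref{eq:W}. The Hermite expansion and hypercontractivity \cite{BGL} therefore give $\|h_t\|^2_{L^4(\gamma)}=O(e^{-(k+1)\lambda t})$. Jensen's inequality applied to the Mehler kernel, together with $\E X=0$, gives
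\[
\ln q_t(w)\ge-\frac{|\Lambda^{1/2}w|^2+\E|X|^2}{2(e^{\lambda t}-1)} .
\]
So $1/q_t$ is bounded in $L^2(\gamma)$ for large $t$. The claim follows from $a(t)=\int h_t^2/q_t\,d\gamma$ and the Cauchy--Schwarz inequality.

The convex function $\ln a(t)+(k+1)\lambda t$ is bounded above at infinity, so it is nonincreasing. Since $a(t)\le\E g(X)^2$ for all $t>0$, the lemma follows.
\end{proof}

The case $k=0$ gives
\begin{equation}\label{eq:maxcorr}
\|F_t\|_t^2\le e^{-\lambda t}\,\E|X|^2,\qquad\text{and hence}\qquad\E|X|^2\le(1+s)\MMSE\quad\text{on }\cM_0(s).
\end{equation}

\begin{lem}[Heat-flow transport]\label{lem:transport}
There are diffeomorphisms $T_t$ of $\R^r$, $t>0$, with $\partial_tT_t=-\frac12\sigma_t\circ T_t$ and $T_t\to\mathrm{id}$ as $t\to\infty$. The map $T_t$ pushes $\gamma$ forward to $p_t$ and is $1$-Lipschitz. Its inverse is $(1-e^{-\lambda t})^{-1/2}$-Lipschitz.
\end{lem}

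\begin{proof}
By Lemma~\ref{lem:basic}\,i) and \eqref{eq:maxcorr}, the field $\sigma_t$ is $\beta_t^2$-Lipschitz and $|\sigma_t(0)|=O(\beta_t)$ as $t\to\infty$. Both bounds are integrable at infinity. Hence the flow of $-\sigma/2$ from time $\tau$ back to time $t$ converges locally uniformly, with its first derivative, as $\tau\to\infty$. We call the limit $T_t$. Since $\partial_tp_t=\frac12\operatorname{div}(p_t\sigma_t)$, this flow maps $p_\tau$ to $p_t$. As $p_\tau\to\gamma$ weakly, $T_t$ maps $\gamma$ to $p_t$. Finally, for $w\ne\tilde w$ the derivative of $\ln|T_tw-T_t\tilde w|^2$ lies in $[0,\beta_t^2]$, and $\int_t^\infty\beta_\tau^2\,d\tau=-\ln(1-e^{-\lambda t})$.
\end{proof}

\section{Learning from pairs alone}\label{sec:pairs}

\subsection{Finitely many modes determine the Bayes estimator}

Fix $P$, $\Lambda$ and an integer $k$, and put $\ell=(k+1)\lambda$. Let $\Pi$ be the orthogonal projection in $L^2(\gamma;\R^N)$ onto the polynomials of degree at most $k$. The eigenvalues of $-2\cO$ on Hermite polynomials of higher degree are at least $\ell$. Hence
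\begin{equation}\label{eq:hermite}
\|f\|_\gamma^2\le\|\Pi f\|_\gamma^2+\ell^{-1}\|Df\|_\gamma^2
\end{equation}
for Lipschitz $f$, where $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. To a prior $\mu\in\cP_N$ we attach the curve
\[
c_\mu(t)=\Pi(F_t\circ T_t),\qquad t>0,
\]
which lies in a space of dimension $N\binom{r+k}{k}$. In the next proposition, a tilde marks the objects belonging to a second prior $\tilde\mu$. The norm $\|\cdot\|_t$ always refers to $\mu$.

\begin{prop}[Determining modes]\label{prop:stab}
Let $\ell\ge24$, $t_0=24/\ell$ and $\eta>0$. Let $\mu,\tilde\mu\in\cP_N$ have second moments at most $v$, and suppose that
\begin{equation}\label{eq:match}
\|\Sigma_t^{-1/2}(c_\mu(t)-c_{\tilde\mu}(t))\|_\gamma\le\eta\,t^{-3}\quad\text{for all }t\ge t_0 .
\end{equation}
Then $\|F_1-\tilde F_1\|_1\le C\sqrt v\,\ell^{5/2}e^{-\ell/2}+4\eta$, where $\|\cdot\|_1$ is the norm of $L^2(p_1)$.
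\end{prop}

\begin{proof}
Put $\psi_t=\Sigma_t^{-1/2}(F_t-\tilde F_t)$ and $z(t)=\|\psi_t\|_t$. By Lemma~\ref{lem:basic}\,i), $\sigma_t-\tilde\sigma_t=B_t^\top\psi_t$. Since $\Sigma_1\preceq I$, it suffices to bound $z(1)$.

\paragraph{An a priori bound.} Couple $W_t$ and $\tilde W_t$ by using independent parameters and the same noise in \eqref{eq:W}. Then $\E|W_t-\tilde W_t|^2\le2v/\lambda$. The map $\Sigma_t^{-1/2}\tilde F_t$ is $\beta_t$-Lipschitz, so \eqref{eq:maxcorr} for both priors gives
\begin{equation}\label{eq:apriori}
z(t)\le2\Big(\frac{ve^{-\lambda t}}{1-e^{-\lambda t}}\Big)^{1/2}+\beta_t\Big(\frac{2v}\lambda\Big)^{1/2}\le\Big(\frac{12v}{e^{\lambda t}-1}\Big)^{1/2}.
\end{equation}

\paragraph{The energy inequality.} Lemma~\ref{lem:basic}\,ii) for both priors gives
\[
(\partial_t-\cG_t)\psi_t=\Sigma_t^{-1/2}D\tilde F_t\,B_t^\top\psi_t+(\partial_t\Sigma_t^{-1/2})\Sigma_t^{1/2}\psi_t .
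\]
The first matrix acting on $\psi_t$ has norm at most $1/t$. The second is diagonal and nonpositive. Applying \eqref{eq:energy} to each coordinate, we obtain
\begin{equation}\label{eq:en2}
(z^2)'\le-\|D\psi_t\|_t^2+2z^2/t .
\end{equation}

\paragraph{The low modes.} We have
\[
\partial_t(T_t-\tilde T_t)=-\tfrac12(\sigma_t-\tilde\sigma_t)\circ T_t-\tfrac12(\tilde\sigma_t\circ T_t-\tilde\sigma_t\circ\tilde T_t).
\]
Since $D\tilde\sigma_t\preceq0$, the last term, with its sign, has a nonnegative inner product with $T_t-\tilde T_t$. Integrating back from infinity gives $|T_t-\tilde T_t|\le\frac12\int_t^\infty|B_\tau^\top\psi_\tau|\circ T_\tau\,d\tau$. By Minkowski's inequality,
\[
\|T_t-\tilde T_t\|_\gamma\le\frac1{2\sqrt t}\int_t^\infty z(\tau)\,d\tau .
\]
Moreover,
\[
\Pi(\psi_t\circ T_t)=\Sigma_t^{-1/2}(c_\mu(t)-c_{\tilde\mu}(t))+\Pi\,\Sigma_t^{-1/2}(\tilde F_t\circ\tilde T_t-\tilde F_t\circ T_t).
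\]
By \eqref{eq:match} and the Lipschitz bound for $\Sigma_t^{-1/2}\tilde F_t$, the norm of this function is at most
\[
y(t)=\eta\,t^{-3}+\frac1{2t}\int_t^\infty z(\tau)\,d\tau .
\]
Because $T_t$ is $1$-Lipschitz and maps $\gamma$ to $p_t$, inequality \eqref{eq:hermite} for $\psi_t\circ T_t$ gives $z^2\le y^2+\ell^{-1}\|D\psi_t\|_t^2$. Inserting this in \eqref{eq:en2}, we arrive at
\begin{equation}\label{eq:ode}
(z^2)'\le-(\ell-2/t)z^2+\ell y^2\qquad(t\ge t_0).
\end{equation}

\paragraph{A barrier.} Let $\omega=\omega_1+\omega_2$, where
\[
\omega_1(t)=z(t_0)(t/t_0)^2e^{-\ell(t-t_0)/2},\qquad\omega_2(t)=4\eta\,t^{-3}.
\]
We claim that $z\le\omega$ on $[t_0,\infty)$. The ratio $z/\omega$ is at most $1$ at $t_0$, and it tends to zero at infinity by \eqref{eq:apriori}. If the claim fails, the ratio attains a maximum $\theta>1$ at some $t>t_0$. Put $\alpha=\omega_2(t)/\omega(t)\in(0,1]$. At this point,
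\[
\frac{(z^2)'}{z^2}=\frac{2\omega'}{\omega}=(1-\alpha)\Big(\frac4t-\ell\Big)-\frac{6\alpha}t .
\]
On $[t_0,\infty)$ we have $\omega_1'\le-\ell\omega_1/4$, so $\int_t^\infty\omega_1\le4\omega_1(t)/\ell$. Also $\int_t^\infty\omega_2=t\omega_2(t)/2$. Since $z\le\theta\omega$ with equality at $t$, it follows that $y(t)/z(t)\le\alpha/2+2/(\ell t)$. Now \eqref{eq:ode} and $\ell t\ge24$ give
\[
\alpha\ell+\frac{2-10\alpha}t\le\ell\Big(\frac\alpha2+\frac2{\ell t}\Big)^2\le\frac{\alpha\ell}2+\frac1{3t}.
\]
This is impossible, because $10\alpha/t\le\alpha\ell/2$. Hence $z(1)\le\omega(1)$. By \eqref{eq:apriori}, $z(t_0)^2\le v\ell/(2\lambda)$, which completes the proof.
\end{proof}

\begin{prop}[A finite set of estimators]\label{prop:net}
Fix $A$ and $C_{ZZ}$ with $\|C_{ZZ}^{-1/2}A\|_2^2\le s$, a number $v>0$, and an integer $k\ge1$. There is a finite set $\cF$ of estimators with
\[
\ln\#\cF\le C\rho^{-k}N\binom{M+k}{k}
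\]
such that $\min_{f\in\cF}\MSE(f)\le\MMSE+Ck^5\rho^kv$ for every prior in $\cP_N$ with $\E|X|^2\le v$.
\end{prop}

\begin{proof}
If $A=0$ or $\ell<24$, the zero estimator suffices. Otherwise we use the representation from Section~\ref{sec:OU}.

We first show that $c_\mu$ is Lipschitz. By Lemmas~\ref{lem:basic} and~\ref{lem:transport}, $\partial_t(F_t\circ T_t)=\frac12(\cL_tF_t)\circ T_t$. Let $\varphi$ be a polynomial in the range of $\Pi$ with $\|\varphi\|_\gamma=1$. Then
\[
\frac d{dt}\int\langle F_t\circ T_t,\varphi\rangle\,d\gamma=-\frac12\big\langle DF_t,D(\varphi\circ T_t^{-1})\big\rangle_t ,
\]
whose absolute value is at most $\frac12\beta_t\sqrt v\,(1-e^{-\lambda t})^{-1/2}\|D\varphi\|_\gamma$. The rates $\lambda_i$ are not bounded above, so $\|D\varphi\|_\gamma$ can be large. We therefore remove from the range of $\Pi$ all Hermite polynomials whose eigenvalue for $-2\cO$ is at least $\ell$. The proof of Proposition~\ref{prop:stab} uses only that $\Pi$ is an orthogonal projection acting coordinatewise and satisfying \eqref{eq:hermite}. It thus applies to this smaller projection, which we use from now on. Then $\|D\varphi\|_\gamma^2\le\ell$, and $c_\mu$ is $C\ell^{3/2}\sqrt v$-Lipschitz on $[t_0,\infty)$.

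Put $\eta=\sqrt v\,e^{-\ell/2}$. By \eqref{eq:maxcorr}, $\|c_\mu(t)\|_\gamma^2\le ve^{-\lambda t}$. So there is $t_1=C\ell$ such that the inequality in \eqref{eq:match} holds for $t\ge t_1$ and any two priors with second moments at most $v$. On $[t_0,t_1]$ it holds as soon as
\begin{equation}\label{eq:close}
\|c_\mu(t)-c_{\tilde\mu}(t)\|_\gamma\le\eta_1,\qquad\text{where }\eta_1=c\,\ell^{-7/2}\eta .
\end{equation}
Choose a grid of at most $C\ell^6e^{\ell/2}$ points in $[t_0,t_1]$ such that each curve moves by at most $\eta_1/4$ between neighboring points. Partition the ball of radius $\sqrt v$ in the range of $\Pi$ into at most $\exp\big(C\ell N\binom{M+k}k\big)$ cells of diameter at most $\eta_1/2$. Call two priors equivalent if their curves lie in the same cell at every grid point. Equivalent priors satisfy \eqref{eq:close} on $[t_0,t_1]$.

Let $\cF$ contain the Bayes estimator of one prior from each class. Since $e^{-\ell}=\rho^{k+1}$, we have $\ell^7e^{\ell/2}\le C\rho^{-k}$, which gives the bound on $\#\cF$. The error bound follows from Proposition~\ref{prop:stab} and \eqref{eq:pyth}.
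\end{proof}

\subsection{The learner}

\begin{thm}[Upper bound for pairs alone]\label{thm:up1}
There is $C=C(s)$ such that, for all integers $k,d\ge1$, some learner using at most $(Cd)^{k+1}\ln(2/\delta)$ pairs satisfies
\[
\MSE(\hat f)\le(1+Ck^5\rho^k)\MMSE
\]
with probability at least $1-\delta$ for every model in $\cM_0(s)$ with $M,N\le d$. The learner does not know $V$, $A$ or $C_{ZZ}$.
\end{thm}

\begin{proof}
Put $\xi=\rho^k/2$. We split the sample into two parts.

\paragraph{The forward operator and the noise.} Let $S$ be the covariance matrix of $(X,Y)$. It is a function of $(C_{XX},A,C_{ZZ})$, where $C_{XX}$ is the covariance matrix of $X$. On positive definite matrices we use the metric $\operatorname{dist}(S,S')=|\ln(S^{-1/2}S'S^{-1/2})|$; see \cite[Chapter 6]{Bhatia}. By \eqref{eq:CW}, the empirical second moment matrix $\hat S$ of $n$ pairs satisfies $\E|S^{-1/2}\hat SS^{-1/2}-I|^2\le Cd^2/n$. So a batch of $Cd^2\xi^{-8}$ pairs gives $\operatorname{dist}(S,\hat S)<\xi^4$ with probability at least $0.9$. With probability at least $1-\delta/2$, this holds for more than half of $C\ln(2/\delta)$ independent batches. We condition on such an outcome.

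The learner picks a triple $(C'_{XX},A',C'_{ZZ})$ with $\|(C'_{ZZ})^{-1/2}A'\|_2^2\le s$ whose matrix $S'$ is at distance less than $\xi^4$ from more than half of the empirical matrices. The true triple qualifies, and so does one from a fixed countable dense set of admissible triples. Two majorities intersect, so $\operatorname{dist}(S,S')\le2\xi^4$. In particular, $v=2\tr C'_{XX}$ satisfies $\E|X|^2\le v\le4\E|X|^2$.

The Kullback--Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,S')$ is at most $C\xi^8$. By the chain rule,
\[
\E\,\mathrm{KL}\big(\mathcal N(AX,C_{ZZ})\,\big\|\,\mathcal N(A'X,C'_{ZZ})\big)\le C\xi^8
\]
when $X\sim\mathcal N(0,C_{XX})$. The left-hand side depends only on the second moments of $X$, so the bound also holds for the true prior. Let a prime refer to the model with the true prior, operator $A'$ and noise covariance $C'_{ZZ}$. By Pinsker's inequality, the laws of $(X,Y)$ in the two models differ by at most $C\xi^4$ in total variation.

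\paragraph{Selection.} Let $\cF$ be the set from Proposition~\ref{prop:net} for $(A',C'_{ZZ},v,k)$. Let $\pi$ be the projection onto the centered ball of radius $\sqrt v/\xi$, and put $\mathcal R(f)=\E|\pi f(Y)-\pi X|^2$. By \eqref{eq:CW}, $\E|X-\pi X|^2\le\xi^2\E|X|^4/v\le C\xi^2v$. Hence, in either model,
\begin{equation}\label{eq:clip}
\mathcal R(f)\le\MSE(f),\qquad\MSE(\pi f)^{1/2}\le\mathcal R(f)^{1/2}+C\xi\sqrt v .
\end{equation}
The loss defining $\mathcal R$ is at most $4v/\xi^2$, so $|\mathcal R(f)-\mathcal R'(f)|\le C\xi^2v$ for every $f$. Take $C\xi^{-8}\ln(4\#\cF/\delta)$ new pairs. By Hoeffding's inequality, with probability at least $1-\delta/2$ the empirical version of $\mathcal R$ is within $\xi^2v$ of $\mathcal R$ on all of $\cF$. The learner returns $\hat f=\pi f_*$, where $f_*$ is an empirical minimizer. By \eqref{eq:clip} and Proposition~\ref{prop:net},
\begin{align*}
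\MSE(\hat f)^{1/2}&\le\min_{f\in\cF}\mathcal R'(f)^{1/2}+C\xi\sqrt v\le(\MMSE'+Ck^5\rho^kv)^{1/2}+C\xi\sqrt v,\\
(\MMSE')^{1/2}&\le\mathcal R'(f_{\MMSE})^{1/2}+C\xi\sqrt v\le\MMSE^{1/2}+C\xi\sqrt v .
\end{align*}
All terms are at most $C\sqrt v$, so squaring gives $\MSE(\hat f)\le\MMSE+Ck^5\rho^kv$. By \eqref{eq:maxcorr}, $v\le4(1+s)\MMSE$. The number of pairs used is at most
\[
C\rho^{-9k}\big(d^2+d(d+1)^k\big)\ln(2/\delta)\le(Cd)^{k+1}\ln(2/\delta).\qedhere
\]
\end{proof}

\section{Learning with unpaired data}\label{sec:unpaired}

In this section $C_{ZZ}$ is known, so we may assume $C_{ZZ}=I$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. On the space $\Pol_m$ of real polynomials on $\R^M$ of degree at most $m$, define the quadratic forms
\[
\fa(f)=\|f(Y)\|^2,\qquad\fb(f)=\|\E[f(Y)\mid X]\|^2 .
\]
We use the same letters for the associated bilinear forms.

\begin{lem}\label{lem:forms}
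Every model in $\cM(s)$ with $C_{ZZ}=I$ has the following properties, for $m>k\ge1$.
\begin{enumerate}[label=\roman*)]
\item $\E|X|^2\le(1+s)\MMSE$.
\item $\fb\le\rho^{k+1}\fa$ on a subspace of $\Pol_m$ of codimension at most $\binom{M+k}k$.
\item Some estimator with coordinates in $\Pol_m$ has mean squared error at most $\MMSE+\eta_m\E|X|^2$, where $\eta_m=(m^{-1/4}+\rho^{\sqrt m/2})^2$.
\item For $f\in\Pol_m$,
\begin{equation}\label{eq:HK}
\fb(f)=\sum_{j=0}^m\frac{(-1)^j}{j!}\E|\nabla^jf(Y)|^2,\qquad\sum_{j=0}^m\frac1{j!}\E|\nabla^jf(Y)|^2\le2^m\fa(f).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Claims i)--iii) are immediate if $A=0$. Otherwise identify the range of $A$ with $\R^r$. By Pr\'ekopa's theorem, the law of $U=AX/\sqrt s$ belongs to $\cP_r$. We apply Section~\ref{sec:OU} to $U$, with $P=I$ and $\Lambda=\lambda I$. The component of $Y$ in the range of $A$ is then a multiple of $W_1$, and the other component is independent noise. With $g_i(U)=\E[X_i\mid U]$, the $i$th coordinate of $f_{\MMSE}(Y)$ is $Q_1g_i(W_1)$. So i) follows from Lemma~\ref{lem:decay} with $k=0$.

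For ii), consider those $f$ for which $g(U)=\E[f(Y)\mid X]$ is orthogonal to the polynomials of degree at most $k$ in $U$. They form a subspace of codimension at most $\binom{M+k}k$. On it, Lemma~\ref{lem:decay} gives
\[
\fb(f)=\E[f(Y)\,Q_1g(W_1)]\le\big(\rho^{k+1}\fa(f)\fb(f)\big)^{1/2}.
\]

For iii), let $e_i$ be $Q_1g_i$ minus its projection in $L^2(p_1)$ onto the polynomials of degree at most $m$, and put $\tau=m^{-1/2}$. The law of $\sqrt\lambda W_1$ belongs to $\cP_r$. Lemma~\ref{lem:decay} for this law gives
\[
\|\E[e_i(W_1)\mid W_{1+\tau}]\|\le\rho^{\sqrt m/2}\|e_i(W_1)\| .
\]
The Markov property and Lemma~\ref{lem:basic} give
\[
\|Q_1g_i(W_1)-Q_{1+\tau}g_i(W_{1+\tau})\|^2=\|Q_1g_i\|_1^2-\|Q_{1+\tau}g_i\|_{1+\tau}^2\le\tau\|g_i(U)\|^2 ,
\]
first for functions of polynomial growth and then, by density, for $g_i$. Inserting $Q_{1+\tau}g_i(W_{1+\tau})$ in $\|e_i(W_1)\|^2=\E[e_i(W_1)Q_1g_i(W_1)]$, we get $\|e_i(W_1)\|\le\eta_m^{1/2}\|X_i\|$. Now sum the squares over $i$.

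The identity in iv) is that of Houdr\'e and Kagan \cite{HK}. To verify both claims, fix $X$ and let $f_n$ be the Hermite component of degree $n$ of $z\mapsto f(AX+z)$. Conditionally on $X$, we have $\E|\nabla^jf|^2/j!=\sum_n\binom nj\E f_n(Z)^2$. Summing over $j$, with and without signs, gives \eqref{eq:HK}.
\end{proof}

By \eqref{eq:HK}, the form $\fb$ can be estimated without observing $X$ and without knowing $A$. This suggests the following learner, in which $D=\binom{M+k}k$.
\begin{enumerate}[label=\arabic*.)]
\item Define $\hat\fa$ and $\hat\fb$ on $\Pol_m$ by replacing the expectations in $\fa$ and in \eqref{eq:HK} with averages over the unpaired data.
\item Let $\cS$ be spanned by the $D$ generalized eigenvectors of $\hat\fb$ relative to $\hat\fa$ with the largest eigenvalues.
\item Fit an estimator with coordinates in $\cS$ to the pairs by least squares.
\end{enumerate}

\begin{thm}[Upper bound with unpaired data]\label{thm:up2}
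Let $k\ge1$ and $\varepsilon>\varepsilon_{k+1}$. There are $m$ and $C_1$, depending only on $(s,k,\varepsilon,\delta)$, such that this learner is reliable on $\cM(s)$ when it is given $C_{ZZ}$, at least $C_1\binom{M+k}k$ pairs, and at least $C_1M^{2m}$ unpaired data.
\end{thm}

\begin{proof}
Let $m>k$ and $\zeta\in(0,1/2)$, both to be chosen below.

\paragraph{The feature space.} By \eqref{eq:CW}, the empirical Gram matrix of an $\fa$-orthonormal basis of $\Pol_m$, computed from $n_u$ unpaired data, has expected squared distance at most $\kappa_m(\dim\Pol_m)^2/n_u$ from the identity. For $C_1$ large, we thus have $|\hat\fa-\fa|\le2^{-m}\zeta\fa$ with probability at least $1-\delta/3$. We condition on such an outcome. Partial derivatives preserve $\Pol_m$, so \eqref{eq:HK} gives $|\hat\fb-\fb|\le\zeta\fa$.

Let $\cS'$ be spanned by the remaining eigenvectors. Lemma~\ref{lem:forms}\,ii) and the Courant--Fischer theorem show that $\fb\le(\rho^{k+1}+C\zeta)\fa$ on $\cS'$. The spaces $\cS$ and $\cS'$ are orthogonal for both empirical forms. Writing $f$ for $f(Y)$, we therefore have
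\[
|\fa(f,f')|,\ |\fb(f,f')|\le\zeta\|f\|\,\|f'\|\qquad(f\in\cS,\ f'\in\cS').
\]

Let $f+f'$, with $f\in\cS$ and $f'\in\cS'$, be the best approximation of the coordinate $X_i$ from $\Pol_m$. Then $\|f\|^2+\|f'\|^2\le2\|X_i\|^2$. With $g=\E[f'\mid X]$ we have $\E[X_if']=\E[X_ig]$ and $\E[fg]=\fb(f,f')$. Hence
\begin{align*}
\|f'\|^2=\E[(X_i-f)f']&=\E[(X_i-f)g]+\fb(f,f')-\fa(f,f')\\
&\le\big((\rho^{k+1}+C\zeta)^{1/2}\|X_i-f\|+2\zeta\|f\|\big)\|f'\| .
\end{align*}
It follows that $\|f'\|^2\le\rho^{k+1}\|X_i-f\|^2+C\zeta\|X_i\|^2$. On the other hand, $\|X_i-f\|^2=\|X_i-f-f'\|^2+\|f'\|^2$. Let $\MSE_\cS$ be the least error of an estimator with coordinates in $\cS$. Summing over $i$ and using Lemma~\ref{lem:forms}\,i) and iii), we obtain
\[
(1-\rho^{k+1})\MSE_\cS\le\big(1+(1+s)(\eta_m+C\zeta)\big)\MMSE .
\]
Since $1/(1-\rho^{k+1})=1+\varepsilon_{k+1}$, we can fix $m$ and $\zeta$ so that
\begin{equation}\label{eq:approx}
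\MSE_\cS\le\big(1+(\varepsilon+\varepsilon_{k+1})/2\big)\MMSE .
\end{equation}

\paragraph{The least squares problem.} Let $\varphi=\varphi(Y)\in\R^D$ list an $\fa$-orthonormal basis of $\cS$, and let $E\in\R^N$ be the residual of the best estimator with coordinates in $\cS$. Denote their values on the $n$ pairs by $\varphi_j$ and $E_j$, and put $\hat G=\frac1n\sum_j\varphi_j\varphi_j^\top$. If $\hat G$ is invertible, the least squares estimator has error
\[
\MSE_\cS+\Big|\hat G^{-1}\frac1n\sum_{j=1}^n\varphi_jE_j^\top\Big|^2 .
\]
Oliveira's theorem \cite[Theorem 1.1]{Oliveira} states the following. If $\E\varphi\varphi^\top=I$ and $\E\langle\theta,\varphi\rangle^4\le\kappa$ for all unit vectors $\theta$, then $\hat G\succeq I/2$ with probability at least $1-\delta/3$, provided $n$ exceeds an absolute constant times $\kappa(D+\ln(6/\delta))$. It applies here with $\kappa=\kappa_m$. Furthermore, $\E\varphi E^\top=0$, and $\varphi$ and $E$ are polynomials of degree at most $m$ in $(X,Y)$. So \eqref{eq:CW} gives
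\[
\E\Big|\frac1n\sum_{j=1}^n\varphi_jE_j^\top\Big|^2\le\frac{\kappa_mD}n\MSE_\cS .
\]
By Markov's inequality and a union bound, the error is at most $(1+12\kappa_mD/(\delta n))\MSE_\cS$ with overall probability at least $1-\delta$. Together with \eqref{eq:approx}, this proves the theorem for $C_1$ large.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In both lower bounds, an unobserved part of the parameter depends on the observed part through a random tensor of order $k$. The tensor has about $(M/k)^k$ free entries per output, and the noise reduces its effect by a factor of about $\rho^k$. Its second derivatives are small enough to preserve convexity.

\subsection{The construction}

Fix integers $k\ge1$ and $b\ge b_0\ge1$, and put $D=b^k$. For $u=(u_1,\dots,u_k)\in(\R^b)^k$, let
\[
g(u_j)=\frac{u_j}{\sqrt{|u_j|^2+b/k}},\qquad\phi(u)=g(u_1)\otimes\dots\otimes g(u_k)\in\R^D,\qquad\Psi(u)=J\phi(u),
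\]
where $J\in\R^{b_0\times D}$ has independent standard normal entries. Let $U$ be standard Gaussian in $(\R^b)^k$ and independent of $J$. For $\alpha\in(0,1]$, let $Y=\sqrt{s\alpha}\,U+Z$ with standard Gaussian noise. Put
\[
\bar\phi(Y)=\E[\phi(U)\mid Y],\qquad\nu_0=\E|g(U_1)|^2,\qquad\nu_1=\E\big|\E[g(U_1)\mid Y]\big|^2 .
\]
Rotation invariance and independence of the blocks give
\begin{equation}\label{eq:iso}
\E\phi\phi^\top=\nu_0^kI/D,\qquad\E\bar\phi\bar\phi^\top=\nu_1^kI/D .
\end{equation}

\begin{lem}\label{lem:tensor}
\begin{enumerate}[label=\roman*)]
\item We have $\nu_0\le k/(k+1)$ and $\nu_1\ge\alpha\rho/(1+1/k+2/b)$.
\item There is an absolute constant $C_0$ such that, with probability at least $0.9$, for all $u$ and $h$,
\begin{equation}\label{eq:good}
|\Psi(u)|\le C_0k\sqrt b,\quad|D\Psi(u)h|\le C_0k^2|h|,\quad|D^2\Psi(u)(h,h)|\le C_0k^3|h|^2/\sqrt b .
\end{equation}
\item Let $a>0$. Let the conditional law of $X_0\in\R^{b_0}$ given $(J,U,Y)$ depend only on $\Psi(U)$. Let $\hat f_0$ be computed from $n<D$ copies of $(U,X_0,Y)$, independent given $J$, and from any number of further copies of $Y$. Then
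\[
\E_Y|\hat f_0(Y)-aJ\bar\phi(Y)|^2
\]
stochastically dominates $a^2\nu_1^k\chi^2_{b_0(D-n)}/D$.
\end{enumerate}
\end{lem}

\begin{proof}
The bound on $\nu_0$ is Jensen's inequality. Under the law of $U_1$ reweighted by $|U_1|^2/b$, the mean of $|U_1|^2$ is $b+2$. Jensen's inequality for this law gives $\E\langle g(U_1),U_1\rangle\ge b/\sqrt{b+2+b/k}$. The bound on $\nu_1$ follows from $\nu_1\ge(\E\langle g(U_1),Y_1\rangle)^2/\E|Y_1|^2$ and $s\alpha/(1+s\alpha)\ge\alpha\rho$.

For ii), let $\|J\|_{\rm inj}$ be the maximum of $\langle\theta_0,J(\theta_1\otimes\dots\otimes\theta_k)\rangle$ over unit vectors $\theta_j$. It is at most twice the maximum over a product of nets of mesh $1/(2k+2)$, which has at most $(4k+5)^{(k+1)b}$ points. Thus $\|J\|_{\rm inj}$ is at most an absolute constant times $k\sqrt b$ with probability at least $0.9$. Direct differentiation shows that $|g|\le1$, $\|Dg\|_2\le\sqrt{k/b}$ and $|D^2g(h_j,h_j)|\le6k|h_j|^2/b$. The product rule and $\sum_j|h_j|\le\sqrt k|h|$ give \eqref{eq:good}.

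For iii), we may assume that $\hat f_0(Y)$ is square integrable. Let $a\hat J\bar\phi$ be its projection onto the linear functions of $\bar\phi(Y)$. The law of $Y$ does not depend on $J$, so $\hat J$ is a function of $\hat f_0$ alone. By \eqref{eq:iso}, the error is at least $a^2\nu_1^k|\hat J-J|^2/D$. Condition on the sampled values of $U$, and let $P_0$ be an orthogonal projection of rank $D-n$ that annihilates their $n$ feature vectors $\phi(U)$. Then $JP_0$ is independent of everything the learner sees. Hence $|(\hat J-J)P_0|^2$ is conditionally a noncentral chi-squared variable with $b_0(D-n)$ degrees of freedom, which dominates the central one.
\end{proof}

We call $J$ \emph{good} if \eqref{eq:good} holds. In both proofs below, we show that for every learner the event ``$J$ is good and the learner fails'' has probability greater than $1/2$. Then there is a fixed good $J$ for which the learner fails with probability greater than $1/2$. The priors have mean zero, because changing the sign of $U_1$ changes the sign of $\Psi(U)$ and reflects the conditional law of $X_0$.

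\subsection{The two lower bounds}

\begin{thm}[Lower bound on $\cM_0(s)$]\label{thm:low1}
There is $C=C(s)$ with the following property. If $k\ge2$, $d\ge Ck^2$ and $\varepsilon\le\rho^k/(Ck^9)$, then no learner with at most $\frac12\lfloor d/(k+1)\rfloor^k$ pairs is reliable on the models in $\cM_0(s)$ with $M,N\le d$. This remains true if $A$, $C_{ZZ}$ and the law of $Y$ are known.
\end{thm}

\begin{proof}
Take $b_0=b=\lfloor d/(k+1)\rfloor$, $\alpha=1-1/k$ and $a=1/(10C_0k^4)$. Put $m(u)=a\Psi(u)$. Given $U=u$, let $X_0$ have the law $\mathcal N(m(u),I)$ conditioned on the ball $|x_0|\le4\sqrt b$. Up to a constant, the potential of $(U,X_0)$ on its convex domain is
\[
V_0(u,x_0)=\tfrac12|u|^2+\tfrac12|x_0|^2-\langle x_0,m(u)\rangle+\Phi(m(u)).
\]
Here $\Phi$ is the logarithm of the normalizing constant of the conditional law. It is convex, and $|\nabla\Phi|\le4\sqrt b$. For good $J$, the second derivative of $V_0$ in the direction $(h,h_0)$ is therefore at least
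\[
|h|^2+|h_0|^2-2|h_0|\,|Dm\,h|-8\sqrt b\,|D^2m(h,h)|\ge(1-9aC_0k^3)(|h|^2+|h_0|^2).
\]
This is at least $\alpha(|h|^2+|h_0|^2)$. So $X=\sqrt\alpha\,(U,X_0)$, $A=(\sqrt sI\ \ 0)$ and $C_{ZZ}=I$ define a model in $\cM_0(s)$ with data $Y$. By the Brascamp--Lieb inequality, $\MMSE\le(k+1)b$.

For good $J$ we have $|m|\le\sqrt b$, so the conditioning removes a set of Gaussian measure at most $e^{-2b}$. It thus shifts the mean by at most $2e^{-b}$, and
\[
|\E[X_0\mid Y,J]-aJ\bar\phi(Y)|\le2e^{-b}.
\]
Let $n\le D/2$. If $C$ is large, then $b\ge k$, and $\chi^2_{b(D-n)}\ge bD/4$ with probability at least $0.9$. Also $\nu_1^k\ge e^{-3}\rho^k/4$ by Lemma~\ref{lem:tensor}\,i). By \eqref{eq:pyth} and Lemma~\ref{lem:tensor}, with probability at least $0.8$ the tensor is good and
\[
\MSE(\hat f)-\MMSE\ge\alpha\Big(\tfrac12a\sqrt{b\nu_1^k}-2e^{-b}\Big)^2\ge c\,b\rho^k/k^8 .
\]
Here the term $2e^{-b}$ is negligible because $b/k$ exceeds a large constant depending on $s$. The right-hand side exceeds $\varepsilon\MMSE$ if $C$ is large.
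\end{proof}

\begin{thm}[Lower bound on $\cM(s)$]\label{thm:low2}
Let $k\ge1$, $0<\varepsilon<\varepsilon_k$ and $0<\theta<1-\varepsilon/\varepsilon_k$. For all sufficiently large $M$, no learner with at most $\theta\lfloor M/k\rfloor^k$ pairs is reliable on the models in $\cM(s)$ with data dimension $M$ and $N\le M+1$. This remains true if $A$, $C_{ZZ}$ and the law of $Y$ are known.
\end{thm}

\begin{proof}
Take $b=\lfloor M/k\rfloor$ and $b_0=1$, and pad $Y$ with $M-kb$ coordinates of pure noise. Let $a$ be a large constant and $\alpha=1-aC_0k^3/\sqrt b$. Put $X_0=a\Psi(U)+\xi$, where $\xi$ is independent with density $\frac12e^{-|\xi|}$. Let $X=(U/\sqrt M,X_0)$, and define $A$ by $AX=\sqrt{s\alpha}\,U$. In the coordinates $(u,x_0)$, and up to a constant,
\[
V(x)-\frac{|Ax|^2}{2s}=\max_{\pm}\Big\{\frac{1-\alpha}2|u|^2\pm\big(x_0-a\Psi(u)\big)\Big\}.
\]
For good $J$, both functions in the maximum are convex by \eqref{eq:good}. So the model belongs to $\cM(s)$.

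The first $kb$ coordinates of $X$ contribute at most $1$ to the Bayes error, and $\xi$ contributes $2$. By \eqref{eq:iso},
\[
\MMSE\le3+a^2(\nu_0^k-\nu_1^k)|J|^2/D .
\]
Let $M\to\infty$ with $a$ fixed, and put $\nu=(k/(k+1))^k$. Then $\alpha\to1$, and Lemma~\ref{lem:tensor}\,i) gives $\nu_0^k\le\nu$ and $\nu_1^k\ge\rho^k\nu-o(1)$. We apply the law of large numbers to $|J|^2$ and to the chi-squared variable in Lemma~\ref{lem:tensor}\,iii). With probability at least $0.9-o(1)$, the tensor is good and
\[
\frac{\MSE(\hat f)-\MMSE}{\MMSE}\ge\frac{(1-\theta)a^2\nu\rho^k}{3+a^2\nu(1-\rho^k)}-o(1).
\]
As $a\to\infty$, the fraction on the right tends to $(1-\theta)\varepsilon_k>\varepsilon$. A sufficiently large fixed $a$ completes the proof.
\end{proof}

\section{Consequences}\label{sec:answers}

\begin{thm}[Answer to Question~\ref{q:1}]
Fix $s>0$ and $\delta\in(0,1/2]$. There is $C=C(s)$ such that, for $\varepsilon\le1/C$,
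\[
\limsup_{d\to\infty}\left|\frac{\ln n_1(d,\varepsilon,\delta)}{\ln d}-\frac{\ln(1/\varepsilon)}{\ln(1+1/s)}\right|\le C\ln\ln(1/\varepsilon).
\]
If $d\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=d^{o(1)}$, then
\[
\ln n_1(d,\varepsilon,\delta)=(1+o(1))\,\frac{\ln d\cdot\ln(1/\varepsilon)}{\ln(1+1/s)} .
\]
\end{thm}

\begin{proof}
Use \eqref{eq:up1} with the smallest $k$ such that $Ck^5\rho^k\le\varepsilon$, and \eqref{eq:low1} with the largest $k$ such that $\rho^k/(Ck^9)\ge\varepsilon$. Both integers equal $\lambda^{-1}\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$. In both regimes $\ln k=o(\ln d)$, so eventually $d\ge Ck^2$. Taking logarithms gives the claims.
\end{proof}

\begin{thm}[Answer to Question~\ref{q:2}]
Fix $s>0$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,s)\setminus\{\varepsilon_2,\varepsilon_3,\dots\}$. Then \eqref{eq:ans2} holds with
\[
k=\left\lfloor\frac{\ln(1+1/\varepsilon)}{\ln(1+1/s)}\right\rfloor .
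\]
In particular, $n_2(M,\varepsilon,\delta)=\Theta(M^k)$ as $M\to\infty$. For $\varepsilon\ge s$, no samples are needed.
\end{thm}

\begin{proof}
By \eqref{eq:rho}, this $k$ is the integer with $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$. Combine Theorems~\ref{thm:up2} and~\ref{thm:low2}. For $\varepsilon\ge s$, the zero estimator suffices by Lemma~\ref{lem:forms}\,i).
\end{proof}

\begin{rem}[What remains open]
The learner in Theorem~\ref{thm:up1} searches a very large finite set, and we make no claim about its running time. The learner in Theorem~\ref{thm:up2} uses only linear algebra, but its polynomial number of unpaired data is much larger than its number of pairs. Theorem~\ref{thm:low2} also applies to learners without unpaired data. We do not know whether such learners can attain its exponent on all of $\cM(s)$.
\end{rem}

\end{document}
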